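\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\Sgeo}{S_{\mathrm{geo}}}
\newcommand{\rcov}{r_{\mathrm{cov}}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\TB}{\mathrm{TH}}
\newcommand{\GH}{\mathrm{GH}}
\newcommand{\Pcov}{\Phi_{\mathrm{cov}}}
\newcommand{\Popt}{\Phi_{\mathrm{opt}}}
\newcommand{\Psub}{\Phi_{\mathrm{sub}}}
\newcommand{\Pbox}{\Phi_{\mathrm{box}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Dimension-Free Approximation of the Geometric Median\\ in Byzantine Approximate Agreement}
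\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in Byzantine collaborative learning need to agree approximately on an aggregate of their gradients in $\R^d$, although $f\le t<n/3$ of the $n$ clients may misbehave. For aggregation by the geometric median, Cambus, Melnyk, Milentijevi\'c and Schmid gave an algorithm with approximation ratio $2\sqrt d$. We remove the dependence on the dimension. In the same model, we obtain ratio $2\sqrt2$ in every execution, and the optimal ratio $1$ when $f=t$. One variant of our algorithm has the best possible error on every instance, up to the agreement tolerance. Another has ratio below $4$ and computes at most $t+1$ geometric medians per client, instead of exponentially many. The main step is a geometric theorem: if a ball contains the geometric medians of all $m$-element subsets of at most $2m$ points, then the concentric ball that is $2\sqrt2$ times as large contains the geometric median of all the points. It replaces a convex hull lemma from the earlier analysis, to which we give a counterexample.
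\end{abstract}

\section{Introduction}

In collaborative learning, clients train a common model by repeatedly aggregating gradients that they compute on private data. The geometric median is a popular aggregate, since a minority of outliers cannot move it arbitrarily far. Without a trusted server, however, Byzantine clients can cause different clients to see different sets of gradients. The clients therefore run an approximate agreement algorithm. Their outputs should be close to each other, and also close to the geometric median $\mu^*$ of the non-faulty inputs.

Cambus, Melnyk, Milentijevi\'c and Schmid~\cite{source} measure the distance to $\mu^*$ in units of $\rcov$, the radius of the smallest ball that contains the geometric medians of all sets of $n-t$ submitted vectors. Their main theorem~\cite[Theorem~4.4]{source} states that a hyperbox algorithm converges for $t<n/3$ and has error at most $2\sqrt d\,\rcov$. Here $d$ is the number of model parameters, so this factor is typically in the hundreds or thousands.

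There are two obstacles to a better bound. The first is to reach agreement without losing accuracy. Suppose that the number $f$ of Byzantine clients is exactly $t$. Then each client can compute a vector within $\rcov$ of $\mu^*$ after one round, as Cambus and Melnyk~\cite{centroid} do for the mean. Agreeing in the convex hull of arbitrary vectors requires $n>(d+1)t$~\cite{mhvg}, and exact agreement requires $t+1$ rounds~\cite{fl}. The recent ball validity algorithm of Milentijevi\'c and Schmid~\cite{ball} works for $t<n/3$. Run on these vectors, it gives a constant ratio for $f=t$ (a short calculation yields $\sqrt7$), but this is not optimal.

The second obstacle appears when $f<t$, which includes fault-free executions. Now $\mu^*$ is not one of the medians that define $\rcov$, and it is not evident that $\rcov$ controls its position at all. The analysis in~\cite{source} rests on the claim that $\mu^*$ lies in the convex hull of these medians. The corresponding statement for the mean is true, but we show that it fails for the geometric median. Most of our work goes into overcoming this obstacle.

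\subsection{Our contributions}

All results concern one aggregation step, in the synchronous model of~\cite{source} with $t<n/3$. Table~\ref{tab} summarizes the approximation ratios.

\begin{enumerate}
\item We give a deterministic approximate agreement algorithm with ratio $2\sqrt2$ for all $d$ and all $f\le t$. When $f=t$, its ratio is $1$, which is optimal. A variant has optimal error on every instance, up to the agreement tolerance. Another variant has ratio $1+2\sqrt2$ and computes at most $t+1$ geometric medians per client (Theorem~\ref{thm:main}). The bound on the disagreement halves in each round and does not depend on $d$.

\item We prove that $\mu^*$ is within $2\sqrt2\,\rcov$ of the center of the ball defining $\rcov$ (Theorem~\ref{thm:stable}). No assumption on the position of the inputs is needed.

\item We show that $\mu^*$ can lie outside the convex hull, and even the bounding box, of the medians of $n-t$ vectors (Lemma~\ref{lem:example}). This refutes~\cite[Lemma~3.2]{source}, on which the proof of the $2\sqrt d$ bound depends when $f<t$. The same example shows that no deterministic algorithm has ratio $1.3$ in general (Theorem~\ref{thm:lower}).

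\item The hyperbox algorithm also keeps its outputs in the bounding box of the non-faulty inputs. We show that this property rules out a constant ratio (Theorem~\ref{thm:boxlower}). If it is required, we obtain ratio $\sqrt{\min\{d,n-1\}}+2\sqrt2$ (Theorem~\ref{thm:box}). For $d\ge n$, this is optimal up to a constant factor, and up to an additive constant if $t=1$.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & $f=t$ & all $f\le t$ & box validity & medians per client\\
\midrule
Hyperbox algorithm~\cite{source} & $2\sqrt d$ & $2\sqrt d$ (stated) & yes & exponential\\
Theorem~\ref{thm:main}(a) & $1$ & $2\sqrt2$ & no & exponential\\
Theorem~\ref{thm:main}(c) & $2$ & $1+2\sqrt2$ & no & at most $t+1$\\
Theorem~\ref{thm:box} & $\sqrt{d'}+1$ & $\sqrt{d'}+2\sqrt2$ & yes & exponential\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & $1$ & $>1.3$ & & \\
\bottomrule
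\end{tabular}
\caption{Worst-case approximation ratios for $t<n/3$, where $d'=\min\{d,n-1\}$.}
\label{tab}
\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} recalls the geometric median and approximate agreement. Section~\ref{sec:model} defines the approximation ratio and determines where the true geometric median can lie. Section~\ref{sec:theory} proves the lower bounds and then presents and analyzes the algorithm. We discuss related work in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean, $B(c,r)$ is the closed ball with center $c$ and radius $r$, and $x[\ell]$ is the $\ell$-th coordinate of $x$. The \emph{minimum covering ball} of a finite set is the smallest ball containing it. Its center lies in the convex hull of the set.

\subsection{The geometric median}

\begin{definition}[Geometric median]
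Let $(v_i)_{i\in I}$ be a finite family in $\R^d$, possibly with repetitions. A geometric median of $I$ is a minimizer of $F_I(x)=\sum_{i\in I}\norm{v_i-x}$.
\end{definition}

We often just say median. Every median lies in the convex hull of the vectors, and the median is unique if the vectors are not collinear (see~\cite{small}). We write $\Geo(I)$ for the median selected by a fixed deterministic tie-breaking rule. Our results hold for every such rule. The subgradient condition for the convex function $F_I$ says that $x$ is a median of $I$ if and only if there are vectors $p_i$ with
\begin{equation}\label{eq:opt}
\norm{p_i}\le1,\qquad v_i-x=\norm{v_i-x}\,p_i\quad(i\in I),\qquad \sum_{i\in I}p_i=0 .
\end{equation}

\subsection{Multidimensional approximate agreement}

There are $n$ clients, also called nodes, numbered $1,\dots,n$. An unknown set of $f\le t<n/3$ nodes is Byzantine. The set of the remaining \emph{true} nodes is denoted by $H$, and each $i\in H$ has an input $v_i\in\R^d$. Communication proceeds in synchronous rounds. A message broadcast by a true node reaches all true nodes, including its sender, in the same round. As in~\cite{source}, a broadcast by a Byzantine node may reach only some true nodes, but all of those receive the same message. Our algorithm uses this consistency only in its first round.

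An algorithm achieves \emph{$\varepsilon$-agreement} if all true nodes terminate with outputs at pairwise distance less than $\varepsilon$. It satisfies \emph{strong validity} if, whenever all true inputs are equal, all true nodes output this vector. It satisfies \emph{box validity} if all true outputs lie in the \emph{trusted hyperbox} $\TB$, the smallest axis-parallel box containing the true inputs.

\section{Model}\label{sec:model}

\subsection{Approximation of the geometric median}

Let $V\supseteq H$ be the set of nodes whose first-round vector reaches at least one true node, and let $v_j$ be this vector for $j\in V$. We call $(v_j)_{j\in V}$ the \emph{instance}. We write $m=n-t$, and $\mu^*=\Geo(H)$ for the \emph{true geometric median}.

\begin{definition}[Possible medians]
For $M\subseteq V$ with $|M|\ge m$, let
\[
\Sgeo(M)=\{\Geo(I): I\subseteq M,\ |I|=m\},\qquad
\Sgeo^+(M)=\{\Geo(I): I\subseteq M,\ |I|\ge m\}.
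\]
Their minimum covering balls are $B(c(M),r(M))$ and $B(c^+(M),r^+(M))$, respectively.
\end{definition}

Both radii are non-decreasing in $M$.

\begin{definition}[Approximation ratio~\cite{source}]
Let $\rcov=r(V)$. The error of an output $y$ is $\norm{y-\mu^*}$. An algorithm has approximation ratio $C$ if the error of every true output is at most $C\cdot\rcov$ in every execution.
\end{definition}

As in~\cite{source}, silent Byzantine nodes do not contribute to $\rcov$. Assigning vectors to them could only increase $\rcov$, so our upper bounds would remain valid.

\subsection{Locating the true geometric median}

If $f=t$, then $\mu^*\in\Sgeo(V)$. The next example, taken with $H=V$, shows that for $f<t$ the true median can be separated from $\Sgeo(V)$ by an axis-parallel hyperplane.

\begin{lemma}\label{lem:example}
For every sufficiently large odd $m$ there is an instance of $m+1$ vectors in $\R^2$ such that $\Geo(V)=0$, every $x\in\Sgeo(V)$ has $x[2]>1/4$, and $r^+(V)>1.3\,r(V)$. All medians involved are unique.
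\end{lemma}

\begin{proof}
Write $m=2h+1$ with $h\ge2$. Place two vectors at the origin and $h$ vectors at each of $z_\pm=(\pm2h,2)$. No $m$ of these vectors are collinear, so the medians are unique. The unit vectors from the origin to the $2h$ outer points have a sum of length $2h/\sqrt{h^2+1}<2$. Two vectors of length at most $1$ can cancel this sum, so $\Geo(V)=0$ by~\eqref{eq:opt}.

Uniformly on bounded sets, as $h\to\infty$,
\[
\norm{x-z_\pm}=2h\mp x[1]+\frac{(x[2]-2)^2}{4h}+O(h^{-2}).
\]
Delete one copy of the origin, or one copy of $z_\mp$. Up to additive constants, the resulting functions $F_I$ converge uniformly on bounded sets to
\[
G_0(x)=\norm x+\tfrac12(x[2]-2)^2\qquad\text{and}\qquad
G_\pm(x)=2\norm x+\tfrac12(x[2]-2)^2\mp x[1],
\]
respectively. The gradients of these convex functions vanish at
\[
g_0=(0,1)\qquad\text{and}\qquad g_\pm=(2-\sqrt3)\,\bigl(\pm1/\sqrt3,\ 1\bigr).
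\]
The Hessians are positive definite at these points, so they are the unique minimizers. On any small circle around such a point, the corresponding $F_I$ eventually exceeds its value at the center. By convexity, its minimizer is then inside the circle. Thus the three elements of $\Sgeo(V)$ converge to $g_0$, $g_+$ and $g_-$.

These limits have second coordinate at least $2-\sqrt3>1/4$, and they lie in $B((0,0.617),0.383)$. Hence $\limsup r(V)\le0.383$. The set $\Sgeo^+(V)$ also contains the origin, so $\liminf r^+(V)\ge\norm{g_0}/2=0.5>1.3\cdot0.383$.
\end{proof}

The true median can thus escape from the possible medians of $n-t$ vectors. We now show that it cannot escape far. The statement is purely geometric, and $W$ is any finite index set.

\begin{theorem}\label{thm:stable}
Let $(v_i)_{i\in W}$ be vectors in $\R^d$ with $m<|W|\le2m$. Suppose that every $m$-element subset of $W$ has a geometric median in $B=B(c,r)$. Then every geometric median $z$ of $W$ satisfies $\norm{z-c}\le2\sqrt2\,r$.
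\end{theorem}

The proof classifies the points by the direction in which they are seen from $z$. It then selects two $m$-element subsets, the second depending on the median of the first. A suitable combination of the optimality conditions of these two subsets and of $W$ must vanish, but turns out to be positive if $z$ is too far from $c$.

\begin{proof}
Let $k=|W|-m$, so that $1\le k\le m$. For each $m$-element set $I\subseteq W$ fix a median $x_I\in B$. Suppose that $\norm{z-c}>2\sqrt2\,r$. After enlarging $r$, translating and scaling, we may assume that
\[
z=0,\qquad r=1,\qquad c=De,\qquad\text{where } D=\sqrt8\text{ and }\norm e=1 .
\]
Every $x\in B$ is non-zero and forms an angle of at most $\theta=\arcsin(1/D)$ with $e$. Note that $\cos^2\theta=7/8$ and $\cos2\theta=3/4$. We will use the constants
\[
\tau=\frac{16}{49}\qquad\text{and}\qquad\gamma=\sqrt{D^2-(8/7)^2}=\frac{\sqrt{328}}{7}.
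\]
Since $\sqrt{328}>18.11$ and $\sqrt2<1.415$, we have $33\gamma>85.37$ and $16+49\sqrt2<85.34$. Therefore
\begin{equation}\label{eq:numbers}
(1-\tau)\gamma>\tau+\sqrt2 .
\end{equation}

\textbf{Classifying the points.}
Let $a_i=\norm{v_i}$, and take vectors $p_i$ as in~\eqref{eq:opt} for the median $0$ of $W$. We can have $\norm{p_i}<1$ only if $a_i=0$. View $\R^d$ as a subspace of $\R^{d+1}$, and make each such $p_i$ a unit vector by giving it a last coordinate. Now all $p_i$ are unit vectors, $v_i=a_ip_i$, and
\begin{equation}\label{eq:balance}
\sum_{i\in W}\ip{p_i}{y}=0\qquad\text{for all }y\in\R^d .
\end{equation}
Let $\alpha_i$ be the angle between $p_i$ and $e$. We call $i$ a \emph{front} point if $\ip{p_i}{c}>1$, a \emph{rear} point if $\ip{p_i}{c}<-\gamma$, and a \emph{side} point otherwise.

A front point has $\ip{p_i}{x}>0$ for all $x\in B$. There are fewer than $k$ front points. Otherwise, let $U$ consist of $k$ of them and let $I=W\setminus U$. By~\eqref{eq:balance},
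\[
F_I(x_I)\ge\sum_{i\in I}\ip{p_i}{v_i-x_I}=F_I(0)+\sum_{i\in U}\ip{p_i}{x_I}>F_I(0),
\]
although $x_I$ minimizes $F_I$.

If $i$ is not a front point, then $\alpha_i\ge\pi/2-\theta$. The angle between $p_i$ and any $x\in B$ is then at least $\pi/2-2\theta$, which gives
\begin{equation}\label{eq:far}
\norm{v_i-x}\ge a_i\cos2\theta=\tfrac34a_i .
\end{equation}
Together with $0\notin B$, this shows that $v_i\notin B$. The unit vector $q_i(x)=(v_i-x)/\norm{v_i-x}$ is thus defined for all $x\in B$. By~\eqref{eq:opt}, every $m$-element set $I$ without front points satisfies
\begin{equation}\label{eq:subbalance}
\sum_{i\in I}q_i(x_I)=0 .
\end{equation}

\textbf{Two inequalities for side and rear points.}
We claim that, if $i$ is not a front point and $x,x'\in B$, then
\begin{align}
\ip{p_i-q_i(x)}{x}&\ge0,\label{eq:mono}\\
\tau\ip{p_i}{x'}+\ip{q_i(x')}{x-\tau x'}-\ip{q_i(x)}{x}&\ge0.\label{eq:three}
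\end{align}
Drop the index $i$, and write $q=q(x)$, $q'=q(x')$, $b=\norm{v-x}$ and $b'=\norm{v-x'}$. Then $x=ap-bq$ and $x'=ap-b'q'$. Put
\[
P=1-\ip pq,\qquad P'=1-\ip p{q'},\qquad Q=1-\ip q{q'} .
\]
Expanding gives $\ip{p-q}{x}=(a+b)P$, which proves~\eqref{eq:mono}. Likewise, the left side of~\eqref{eq:three} equals
\[
\tau\ip{p-q'}{x'}+\ip{q'-q}{x}=\tau(a+b')P'-aP'+aP+bQ .
\]
The numbers $2P$, $2P'$ and $2Q$ are the squared distances between $p$, $q$ and $q'$, so $\sqrt{P'}\le\sqrt P+\sqrt Q$. By the Cauchy--Schwarz inequality, $(a+b)(aP+bQ)\ge ab(\sqrt P+\sqrt Q)^2\ge abP'$. The left side of~\eqref{eq:three} is therefore at least
\[
\Bigl(\tau(a+b')-\frac{a^2}{a+b}\Bigr)P' .
\]
This is non-negative, because $(a+b)(a+b')\ge\frac{49}{16}a^2$ by~\eqref{eq:far}.

\textbf{An inequality for side points.}
Let $i$ be a side point and let $\delta_i(x)=\ip{p_i-q_i(x)}{e}$. We claim that
\begin{equation}\label{eq:side}
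\delta_i(x)\ge\tfrac1{15}\,\delta_i(x')>0\qquad\text{for all }x,x'\in B .
\end{equation}
Again drop the index. If $\alpha\ge\pi/2$, then $D\sin\alpha\ge8/7$ by the choice of $\gamma$. If $\alpha<\pi/2$, then $D\sin\alpha\ge D\cos\theta=\sqrt7>2$. Put $\kappa=1/(D\sin\alpha)<1$ and $\eta=(1-\kappa)/(1+\kappa)$. Then $\eta\ge1/15$ in the first case and $\eta\ge1/3$ in the second.

Let $\psi$ be the angle between $p$ and $q(c)$. The vector $v-c=ap+D(-e)$ is a non-negative combination of $p$ and $-e$, with a positive coefficient on $-e$. Hence $0<\psi\le\pi-\alpha$, and $q(c)$ forms the angle $\alpha+\psi$ with $e$. Comparing components orthogonal to $p$ gives $\norm{v-c}\sin\psi=D\sin\alpha$. For $x\in B$, the angle $\omega$ between $q(x)$ and $q(c)$ is less than $\pi/2$, and
\[
\sin\omega\le\frac1{\norm{v-c}}=\kappa\sin\psi\le\sin(\kappa\psi),
\]
where the last step uses the concavity of the sine on $[0,\pi]$. Thus $\omega\le\kappa\psi$. Write the angle between $q(x)$ and $e$ as $\alpha+\xi(x)$. The triangle inequality for angles gives $(1-\kappa)\psi\le\xi(x)\le(1+\kappa)\psi$. In particular,
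\[
\xi(x)\ge\eta\,\xi(x')>0\qquad\text{for all }x,x'\in B .
\]
We have $\delta(x)=\varphi(\xi(x))$, where
\[
\varphi(\xi)=\cos\alpha-\cos(\alpha+\xi)=\int_0^\xi\sin(\alpha+u)\,du
\]
is strictly increasing on $[0,\pi-\alpha]$ and $\varphi(0)=0$. If $\alpha\ge\pi/2$, then $\varphi$ is concave on this interval, so $\varphi(\eta\xi)\ge\eta\varphi(\xi)\ge\varphi(\xi)/15$. If $\alpha<\pi/2$, the concavity of the sine gives $\sin(\alpha+\eta u)\ge\eta\sin(\alpha+u)$ for $0\le u\le\pi-\alpha$. Integrating yields $\varphi(\eta\xi)\ge\eta^2\varphi(\xi)\ge\varphi(\xi)/9$. In both cases, \eqref{eq:side} follows.

\textbf{An inequality for rear points.}
Let $i$ be a rear point, let $\beta=\pi-\alpha_i<\pi/2$, and let $x\in B$. Both $x$ and $-p_i$ lie in the convex cone of vectors that form an angle of at most $\max\{\theta,\beta\}$ with $e$. So does $x-v_i=x+a_i(-p_i)$. Hence $-\ip{q_i(x)}{e}\ge\min\{\cos\theta,\cos\beta\}\ge\cos\theta\cos\beta$. Since $\cos^2\theta=7/8>(14/15)^2$ and $\ip{p_i}{e}=-\cos\beta$, we obtain
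\begin{equation}\label{eq:rear}
\tfrac{14}{15}\ip{p_i}{e}-\ip{q_i(x)}{e}>0 .
\end{equation}

\textbf{Choosing two subsets.}
Let the number of front points be $k-s$, so that $1\le s\le k\le m$. In each of the two cases below, we partition $W$ into four sets $U$, $Y$, $Y'$ and $J$, where $U$ contains all front points, $|U|+|Y|=k$ and $|Y'|=|Y|$. We put
\[
I'=J\cup Y',\qquad x'=x_{I'},\qquad I=J\cup Y,\qquad x=x_I .
\]
We first choose $U$ and $Y$, which determines $I'=W\setminus(U\cup Y)$ and $x'$. Only then do we choose $Y'\subseteq I'$. We repeatedly use that, in a list of numbers with sum zero, the largest $j$ numbers have a non-negative sum for every $j$.

\textbf{Case 1: there are at least $s$ rear points.}
Let $U$ be the set of front points, and let $Y$ consist of $s$ rear points. The vector $\rho=-\frac1s\sum_{i\in Y}p_i$ satisfies $\norm\rho\le1$ and $\ip\rho c>\gamma$. By~\eqref{eq:subbalance}, we can choose an $s$-element set $Y'\subseteq I'$ such that $\sigma=\frac1s\sum_{i\in Y'}q_i(x')$ satisfies
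\begin{equation}\label{eq:choice}
\ip{\sigma}{c-\rho/\sqrt2}\ge0 .
\end{equation}
By~\eqref{eq:balance} and~\eqref{eq:subbalance},
\[
0=\tau\sum_{i\in W}\ip{p_i}{x'}+\sum_{i\in I'}\ip{q_i(x')}{x-\tau x'}-\sum_{i\in I}\ip{q_i(x)}{x}.
\]
We collect the terms on the right by index.
\begin{itemize}
\item An index in $U$ contributes $\tau\ip{p_i}{x'}>0$.
\item An index in $J$ contributes a non-negative amount by~\eqref{eq:three}.
\item An index in $Y'$ contributes $\tau\ip{p_i-q_i(x')}{x'}+\ip{q_i(x')}{x}\ge\ip{q_i(x')}{x}$ by~\eqref{eq:mono}.
\item An index in $Y$ contributes $\tau\ip{p_i}{x'}-\ip{q_i(x)}{x}\ge\tau\ip{p_i}{x'}-\ip{p_i}{x}$ by~\eqref{eq:mono}.
\end{itemize}
Dividing by $s$ and using $x,x'\in B(c,1)$, we get
\[
0\ge\ip{\sigma+\rho}{x}-\tau\ip{\rho}{x'}\ge\ip\sigma c-\norm{\sigma+\rho}+(1-\tau)\ip\rho c-\tau .
\]
As $\norm\sigma,\norm\rho\le1$, we have $\norm{\sigma+\rho}\le\sqrt{2+2\ip\sigma\rho}\le\sqrt2+\ip\sigma\rho/\sqrt2$. With~\eqref{eq:choice}, this gives $\ip\sigma c-\norm{\sigma+\rho}\ge-\sqrt2$. Hence $0\ge(1-\tau)\gamma-\tau-\sqrt2$, which contradicts~\eqref{eq:numbers}.

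\textbf{Case 2: there are fewer than $s$ rear points.}
Let $Y$ be the set of rear points, and let $U$ consist of the $k-|Y|$ indices with the largest values of $\ip{p_i}{e}$. Since $k-s<|U|\le|W\setminus Y|$, the set $U$ contains all front points and no rear point. Thus $I'$ consists of side points. By~\eqref{eq:subbalance}, we can choose $Y'\subseteq I'$ with $|Y'|=|Y|$ and $\sum_{i\in Y'}\ip{q_i(x')}{e}\ge0$. By~\eqref{eq:balance} and~\eqref{eq:subbalance},
\[
0=\tfrac{14}{15}\sum_{i\in W}\ip{p_i}{e}+\tfrac1{15}\sum_{i\in I'}\ip{q_i(x')}{e}-\sum_{i\in I}\ip{q_i(x)}{e}.
\]
We again collect the terms by index.
\begin{itemize}
\item The total contribution of $U$ is non-negative, by~\eqref{eq:balance} and the choice of $U$.
\item An index in $J$ contributes $\delta_i(x)-\frac1{15}\delta_i(x')\ge0$ by~\eqref{eq:side}.
\item An index in $Y'$ contributes $\frac{14}{15}\delta_i(x')+\ip{q_i(x')}{e}$. The total is non-negative, by~\eqref{eq:side} and the choice of $Y'$.
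\item An index in $Y$ contributes a positive amount by~\eqref{eq:rear}.
\end{itemize}
If $Y\ne\emptyset$, the right side is positive. If $Y=\emptyset$, then $I=I'=J$ and $x=x'$, and each of the $m$ indices in $J$ contributes $\frac{14}{15}\delta_i(x)>0$. Either way we have a contradiction, which completes the proof.
\end{proof}

From now on, let $C_f=1$ if $f=t$, and $C_f=2\sqrt2$ if $f<t$.

\begin{corollary}\label{cor:locate}
If $H\subseteq M\subseteq V$, then $\norm{\mu^*-c(M)}\le C_f\,r(M)\le C_f\,\rcov$. Moreover, $r^+(V)\le2\sqrt2\,\rcov$.
\end{corollary}

\begin{proof}
If $f=t$, then $\mu^*\in\Sgeo(M)$. Otherwise $m<|H|\le n\le2m$, and Theorem~\ref{thm:stable} applies to $W=H$ and the ball $B(c(M),r(M))$. For the last claim, apply the theorem with the ball $B(c(V),\rcov)$ to every $W\subseteq V$ with $|W|>m$.
\end{proof}

\subsection{Aggregation rules for the geometric median}

An \emph{aggregation rule} $\Phi$ maps each family $(v_j)_{j\in M}$ with $|M|\ge m$ deterministically to a vector $\Phi(M)$. We use the following rules, none of which depends on $f$.

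\begin{definition}[Covering ball and subset rules]
Let $\Pcov(M)=c(M)$ and $\Popt(M)=c^+(M)$. Let $\Psub(M)=\Geo(I)$, where $I$ consists of the $m$ smallest indices in $M$.
\end{definition}

\begin{definition}[Box rule]
For a coordinate $\ell$, let $\mathrm{lo}_\ell$ be the $m$-th largest and $\mathrm{hi}_\ell$ the $m$-th smallest of the values $v_j[\ell]$, $j\in M$. Since $|M|<2m$, we have $\mathrm{lo}_\ell\le\mathrm{hi}_\ell$. Let $\Pbox(M)[\ell]$ be the point of $[\mathrm{lo}_\ell,\mathrm{hi}_\ell]$ closest to $c(M)[\ell]$.
\end{definition}

The product of these intervals is the locally trusted hyperbox of~\cite{centroid,source}.

\section{Theoretical analysis}\label{sec:theory}

We first establish what no algorithm can achieve, and then present an algorithm that meets these limits.

\subsection{Lower bounds}

Fix an instance $(v_j)_{j\in V}$ with $|V|\ge m$ and a deterministic algorithm with $\varepsilon$-agreement. In the \emph{canonical execution}, the nodes of $V$ follow the algorithm with these inputs, and all other nodes are silent. Every $I\subseteq V$ with $|I|\ge m$ can be the set of true nodes in this execution, and the outputs do not depend on this choice. The choice $I=V$ shows that the outputs of all nodes in $V$ are within $\varepsilon$ of each other.

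\begin{theorem}\label{thm:lower}
Consider any deterministic algorithm with $\varepsilon$-agreement.
\begin{enumerate}
\item[(a)] On every instance, there is an execution with error at least $r^+(V)-\varepsilon$, and an execution with $f=t$ and error at least $\rcov-\varepsilon$.
\item[(b)] If $t\ge1$, $d\ge2$, and $n-t$ is odd and sufficiently large, then the algorithm does not have approximation ratio $1.3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y$ be an output in the canonical execution. By the minimality of $r^+(V)$, some $I\subseteq V$ with $|I|\ge m$ has $\norm{y-\Geo(I)}\ge r^+(V)$. Take $H=I$. Since every true output is within $\varepsilon$ of $y$, the first claim of~(a) follows. The second follows in the same way from the minimality of $r(V)$, with $|I|=m$. For~(b), scale the instance of Lemma~\ref{lem:example} until $r^+(V)-\varepsilon>1.3\,\rcov$.
\end{proof}

Next, we show that a constant ratio is only possible without box validity. The construction adapts one used for the mean in~\cite{federated}.

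\begin{theorem}\label{thm:boxlower}
Let $t\ge1$ and $d\ge n-t+1$. No deterministic algorithm with $\varepsilon$-agreement and box validity has an approximation ratio below $\sqrt{n-t+1}$, even when the error is measured only in executions with $f=t$.
\end{theorem}

\begin{proof}
Let $N=n-t+1\ge4$ and $V=\{1,\dots,N\}$. Let $v_j=Le_j$, where $L>0$ and $e_j$ is the $j$-th standard basis vector. Consider the canonical execution. Box validity for $H=V\setminus\{j\}$ forces the output of every node in $V\setminus\{j\}$ to vanish in coordinate $j$. The output $y$ of node $1$ therefore has $y[j]=0$ for $2\le j\le N$, and $|y[1]|<\varepsilon$ by agreement with node $2$.

By uniqueness and symmetry, the median of any $N-1$ of the vectors is their mean. For $H=V\setminus\{N\}$, the error of $y$ is thus at least $L/\sqrt{N-1}-\varepsilon$. All $N$ medians are at distance $L/\sqrt{N(N-1)}$ from the mean of all $N$ vectors, so this is an upper bound on $\rcov$. The quotient of the two bounds tends to $\sqrt N$ as $L\to\infty$.
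\end{proof}

\subsection{Level set approach}

Corollary~\ref{cor:locate} gives a good vector for every set $M$ between $H$ and $V$, and convex combinations of such vectors are equally good. Algorithm~\ref{alg} lets the nodes agree on such a combination. They agree approximately on one weight per sender, as in~\cite{weights}, and then average the aggregation rule over the level sets of the weights. The parameter $R$ controls the final disagreement.

\begin{algorithm}[ht]
\caption{Approximate agreement with aggregation rule $\Phi$, for node $i$ and $t<n/3$}\label{alg}
\begin{algorithmic}[1]
\State Broadcast $v_i$.
\State Send to all nodes the list of pairs $(j,v_j)$ received in the first round.
\For{each $j\in\{1,\dots,n\}$}
  \State If the lists of at least $t+1$ nodes contain the same pair $(j,v)$, store $v$ as $v_j$.
  \State Set $w_i[j]\gets1$ if the lists of at least $n-t$ nodes do so, and $w_i[j]\gets0$ otherwise.
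\EndFor
\For{$R$ rounds}
  \State Send $w_i$ to all nodes. Replace missing or malformed messages by the zero vector.
  \For{each $j\in\{1,\dots,n\}$}
    \State Discard the $t$ smallest and the $t$ largest of the $n$ values received for $j$.
    \State Set $w_i[j]$ to the midpoint of the smallest and the largest remaining value.
  \EndFor
\EndFor
\State Output $y_i=\int_0^1\Phi(M_i(\lambda))\,d\lambda$, where $M_i(\lambda)=\{j: w_i[j]\ge\lambda\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:protocol}
Let $K=\Conv\{\Phi(M): H\subseteq M\subseteq V\}$. Every true node can compute its output with at most $f+1$ evaluations of $\Phi$. All true outputs lie in $K$, and their pairwise distances are at most $f\,2^{-R}\operatorname{diam}K$.
\end{lemma}

\begin{proof}
\textbf{Initial weights.}
By the consistency of the first round, true nodes only list pairs $(j,v_j)$ of the instance. A pair that occurs in $t+1$ lists occurs in a true list, so every stored vector is correct. For $j\in H$, all true nodes list $(j,v_j)$, and hence all true nodes start with weight $1$ for $j$. Conversely, suppose that some true node starts with weight $1$ for $j$. Then at least $n-2t\ge t+1$ true nodes listed $(j,v_j)$. Hence $j\in V$, and all true nodes store $v_j$.

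\textbf{Convergence of the weights.}
Fix $j$ and a round, and let $h_1\le\dots\le h_{n-f}$ be the weights of the true nodes for $j$. Let $a$ and $b$ be the smallest and the largest value that some true node keeps. Since at most $t$ values are Byzantine, $h_1\le a$ and $b\le h_{n-f}$. Since all true values are received, $a\le h_{t+1}$ and $b\ge h_{n-f-t}\ge h_{t+1}$. Every new true weight therefore lies in
\[
\Bigl[\tfrac12(h_1+h_{t+1}),\ \tfrac12(h_{t+1}+h_{n-f})\Bigr].
\]
This interval is contained in $[h_1,h_{n-f}]$ and has half its length. After $R$ rounds, the true weights for $j$ lie in their initial range and differ by at most $2^{-R}$.

\textbf{Outputs.}
Let $i\in H$. By the above, the final weights satisfy $w_i[j]=1$ for $j\in H$, and $w_i[j]>0$ only if $j\in V$ and node $i$ has stored $v_j$. Thus $H\subseteq M_i(\lambda)\subseteq V$ for all $\lambda\in(0,1]$, and node $i$ can evaluate $\Phi$ on these sets. They are nested, so there are at most $f+1$ of them. The integral is a convex combination of the corresponding values of $\Phi$, so $y_i\in K$.

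For $i,i'\in H$, the sets $M_i(\lambda)$ and $M_{i'}(\lambda)$ differ only if $\lambda$ lies between $w_i[j]$ and $w_{i'}[j]$ for some $j\notin H$. The set of such $\lambda$ has measure at most $f2^{-R}$. On this set, the two integrands differ by at most $\operatorname{diam}K$, and elsewhere they are equal.
\end{proof}

To choose $R$, we need to know that Byzantine nodes cannot make $\rcov$ arbitrarily large. This follows from the standard robustness argument for the geometric median, see~\cite[Lemma~2.1]{minsker}.

\begin{lemma}\label{lem:radius}
If the true inputs have diameter at most $\Delta$, then $\rcov\le\sqrt{t+1}\,\Delta$.
\end{lemma}

\begin{proof}
Fix a true input $o$. Let $x=\Geo(I)$ with $|I|=m$, and suppose that $L=\norm{x-o}>\Delta$. Take the inner product of the vectors $p_i$ in~\eqref{eq:opt} with $(o-x)/L$. At least $t+1$ indices in $I$ are true. Their vectors lie in $B(o,\Delta)$, so each contributes at least $\sqrt{1-\Delta^2/L^2}$. Each of the at most $t$ other indices contributes at least $-1$. Hence $(t+1)\sqrt{1-\Delta^2/L^2}\le t$, which gives $L^2\le\frac{(t+1)^2}{2t+1}\Delta^2\le(t+1)\Delta^2$. Thus $\Sgeo(V)\subseteq B(o,\sqrt{t+1}\,\Delta)$.
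\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $t<n/3$, and let $d$ and $R$ be arbitrary. Algorithm~\ref{alg} terminates after $R+2$ rounds and has the following guarantees.
\begin{enumerate}
\item[(a)] With $\Pcov$, it has approximation ratio $2\sqrt2$, and ratio $1$ in executions with $f=t$.
\item[(b)] With $\Popt$, its error is at most $r^+(V)\le2\sqrt2\,\rcov$.
\item[(c)] With $\Psub$, it has approximation ratio $1+2\sqrt2$, and ratio $2$ in executions with $f=t$. Each true node computes at most $t+1$ geometric medians in total.
\end{enumerate}
In all three cases, the algorithm satisfies strong validity. If the true inputs have diameter at most $\Delta$ and $2^R>6t\sqrt{t+1}\,\Delta/\varepsilon$, then it achieves $\varepsilon$-agreement.
\end{theorem}

\begin{proof}
\textbf{Approximation ratio.}
Balls are convex. By Lemma~\ref{lem:protocol}, it thus suffices to bound $\norm{\Phi(M)-\mu^*}$ for $H\subseteq M\subseteq V$. For~(a), the bound is Corollary~\ref{cor:locate}. For~(b), we have $\mu^*\in\Sgeo^+(M)$, so $\norm{c^+(M)-\mu^*}\le r^+(M)\le r^+(V)$, and Corollary~\ref{cor:locate} bounds $r^+(V)$. For~(c), we have $\Psub(M)\in\Sgeo(V)$, so
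\[
\norm{\Psub(M)-\mu^*}\le\norm{\Psub(M)-c(V)}+\norm{c(V)-\mu^*}\le(1+C_f)\,\rcov .
\]
Each of the at most $t+1$ evaluations of $\Psub$ requires one median.

\textbf{Convergence.}
In all three cases $K\subseteq\Conv(\Sgeo^+(V))$, so $\operatorname{diam}K\le2r^+(V)\le6\,\rcov$. By Lemmas~\ref{lem:protocol} and~\ref{lem:radius}, two true outputs are at distance at most $6t\sqrt{t+1}\,\Delta\,2^{-R}<\varepsilon$.

\textbf{Strong validity.}
If all true inputs are equal, then $\rcov=0$ by Lemma~\ref{lem:radius}. Every true output then equals $\mu^*$, which is the common input.
\end{proof}

By Theorem~\ref{thm:lower}(a), the error bound in~(b) is optimal on every instance up to $\varepsilon$, and so is the bound in~(a) for $f=t$. The number of rounds is $\log_2(\Delta/\varepsilon)+O(\log(t+2))$ for $\varepsilon\le\Delta$. In comparison, halving all edges of a hyperbox leads to the bound $\log_2(\Delta/\varepsilon)+O(\log(d+1))$. After the second round, our nodes exchange only $n$ weights and no vectors of $\R^d$.

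Like~\cite{source}, we treat the geometric median as a computational primitive. Suppose that in~(c) all nodes instead use the same deterministic routine, whose result is within distance $\zeta$ of the median. Then Lemma~\ref{lem:protocol} still applies, the error bound grows by $\zeta$, and the bound on $\operatorname{diam}K$ grows by $2\zeta$.

\subsection{Box validity}

Finally, we show that the $2\sqrt d$ bound can also be improved for large $d$ while keeping the validity condition of the hyperbox algorithm.

\begin{theorem}\label{thm:box}
Let $t<n/3$ and $d'=\min\{d,n-1\}$. With $\Pbox$, Algorithm~\ref{alg} satisfies box validity, and its error is at most $(\sqrt{d'}+C_f)\,\rcov$. If the true inputs have diameter at most $\Delta$ and $2^R>2(\sqrt{d'}+3)\,t\sqrt{t+1}\,\Delta/\varepsilon$, then it achieves $\varepsilon$-agreement.
\end{theorem}

\begin{proof}
Let $H\subseteq M\subseteq V$, and write $y=\Pbox(M)$ and $c=c(M)$.

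\textbf{Box validity.}
The set $M$ contains at least $m$ true nodes. So $\mathrm{hi}_\ell$ is at most the largest true value in coordinate $\ell$, and $\mathrm{lo}_\ell$ is at least the smallest one. Hence $y\in\TB$.

\textbf{Approximation ratio.}
Let $\GH(M)$ be the smallest axis-parallel box containing $\Sgeo(M)$. It contains $c$, and we claim that it contains $y$. Suppose that $c[\ell]>\mathrm{hi}_\ell$. The median $g\in\Sgeo(M)$ of the $m$ vectors with the smallest $\ell$-th coordinates lies in their convex hull, so $g[\ell]\le\mathrm{hi}_\ell=y[\ell]<c[\ell]$. The case $c[\ell]<\mathrm{lo}_\ell$ is symmetric, and otherwise $y[\ell]=c[\ell]$. This proves the claim.

Let $\Pi$ be the orthogonal projection onto the span of the differences $v_i-v_j$ with $i,j\in M$. Its rank is at most $d'$. Both $c$ and every $g\in\Sgeo(M)$ lie in the convex hull of $(v_j)_{j\in M}$. Writing $e_\ell$ for the standard basis vectors, we therefore have
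\[
|g[\ell]-c[\ell]|=|\ip{g-c}{\Pi e_\ell}|\le r(M)\,\norm{\Pi e_\ell}.
\]
This coordinate bound extends to every point of $\GH(M)$. Summing the squares gives
\[
\norm{y-c}^2\le r(M)^2\sum_{\ell=1}^d\norm{\Pi e_\ell}^2=r(M)^2\operatorname{rank}\Pi\le d'\,\rcov^2 .
\]
By Corollary~\ref{cor:locate}, $\norm{y-\mu^*}\le(\sqrt{d'}+C_f)\,\rcov$.

\textbf{Convergence.}
By convexity, $K\subseteq\TB\cap B(\mu^*,(\sqrt{d'}+C_f)\,\rcov)$. All claims now follow from Lemmas~\ref{lem:protocol} and~\ref{lem:radius}.
\end{proof}

The proof bounds the error of every point of $\GH(V)$ by $(\sqrt{d'}+2\sqrt2)\,\rcov$. For $d\ge8$, this is at most $2\sqrt d\,\rcov$. In these dimensions, the estimate for $\GH(V)$ used in~\cite{source} is thus valid also for $f<t$, although $\mu^*$ need not lie in that box.

\section{Related work}\label{sec:related}

\textbf{Approximating aggregation rules.}
El-Mhamdi et al.~\cite{jungle} connected collaborative learning to approximate agreement near the mean. The approximation ratio studied here is due to Cambus and Melnyk~\cite{centroid}, who defined it for the mean. They obtained ratio $1$ for $t<\min\{n/3,n/(d+1)\}$ by running a safe area algorithm on the centers of local covering balls. Our rule $\Pcov$ is taken from this idea. Cambus et al.~\cite{federated} gave an upper bound of $2\sqrt{\min\{n,d\}}$ and lower bounds for the mean under box validity.

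The closest work is~\cite{source}, which transfers the ratio and the hyperbox algorithm to the geometric median. Its authors also observe that the median of a single subset lies within $2\,\rcov$ of every other possible median, which is the idea behind $\Psub$. They show that iterating their minimum diameter version of this rule need not converge.

\textbf{Approximate agreement.}
Approximate agreement on real numbers was introduced by Dolev et al.~\cite{dolev}, and the trimmed midpoint step that we apply to the weights is classical~\cite{dolev,welch}. Mendes et al.~\cite{mhvg} determined the resilience of multidimensional agreement under convex validity. Validity with respect to the minimum covering ball of the true inputs was proposed in~\cite{practical}. Milentijevi\'c and Schmid~\cite{ball} achieve it for $t<n/3$, with the radius enlarged by $\sqrt6$ and a contraction factor of $\sqrt3/2$ per round.

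The components of Algorithm~\ref{alg} are known. Its two thresholds are those of graded broadcast~\cite{fm}. Approximate agreement on one weight per sender was used by Freitas, Kuznetsov and Tonkikh~\cite{weights} to generate shared randomness. The integral over level sets is the Lov\'asz extension~\cite{lovasz} of the set function $\Phi$. We use it because it allows the nodes to aggregate with a nonlinear rule without any loss in accuracy.

\textbf{Location of medians and minimizers.}
Robustness bounds such as that of Minsker~\cite{minsker} locate the geometric median using a ball that contains most of the \emph{input vectors}. The ball in Theorem~\ref{thm:stable} contains only \emph{medians of subsets}, and it can be arbitrarily small compared to the spread of the inputs. In Byzantine optimization, closeness of the minimizers of large subsets is imposed as a redundancy assumption~\cite{redundancy}. Kuwaranancharoen and Sundaram~\cite{sum} locate the minimizer of a sum of two functions from the individual minimizers, using strong convexity and a gradient bound. Sums of distances are not strongly convex, and Theorem~\ref{thm:stable} involves no condition number.

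\section{Conclusion}\label{sec:conclusion}

The geometric median of the true inputs can be approximated within a factor of $2\sqrt2$ in every dimension, with resilience $t<n/3$ and logarithmically many rounds. The factor drops to the optimal value $1$ when $f=t$, and $t+1$ median computations per node suffice for a factor below $4$. The best possible error on each instance is $r^+(V)$, up to $\varepsilon$. We have not determined the supremum of $r^+(V)/\rcov$, which lies between $1.3$ and $2\sqrt2$. It also remains to be studied how these guarantees for a single aggregation step affect the accuracy of a trained model.

\end{document}
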